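# Coupled risk measures with rough distortions: lower bounds and a critical dimension when losses are heavy-tailed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necir and Zitikis (2011) give Gaussian approximations for heavy-tailed $L$-functionals and their couplings, assuming either a uniform weight or a continuously differentiable quantile function. We study how far one can go with neither assumption. The upper quantiles are taken to be $s^{-\gamma}(1+O(s^\beta))$ and the distortion to be of order $s^a$, where $\kappa=a-\gamma\in(0,1/2)$. For every such distortion that is Lipschitz on $[1/2,1]$, we determine the minimax error within a factor $\sqrt{\log n}$. For Cantor-type (Ahlfors regular) distortions of dimension $\theta$, we determine its exact order. The usual rate, and uniform asymptotic normality over the usual range of sample fractions, survive if and only if $\theta>\theta_*=2(\kappa+\beta)/(1+2\beta)$. At $\theta=\theta_*$ the minimax rate is $n^{-\theta/2}\log n/(\log\log n)^{\theta/2}$, and it is attained by a deconvolution correction of the Hill–Weissman estimator. The rates carry over to coupled risk measures that depend non-degenerately on the rough component and whose other component is easier to estimate. An example shows that continuous differentiability, without a bound on the derivative, does not suffice for the approximation stated by Necir and Zitikis.

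## 1. Introduction

Let $X\ge 0$ be a loss with cumulative distribution function (cdf) $F$ and quantile function $Q$, and put $U(s)=Q(1-s)$. A finite measure $\nu$ on $(0,1)$ defines the distortion $g(s)=\nu((0,s))$ and the $L$-functional
$$
L[F]=\int_{(0,1)}U(s)\,\nu(ds)=\int_0^\infty g(1-F(x))\,dx .
$$
Necir and Zitikis (2011), henceforth NZ, call a combination $\Pi[F]=\mathcal H(L_1[F],L_2[F])$ of two $L$-functionals a coupled risk measure. A basic instance is the relative distortion risk measure $L[F]/\mathbf E[X]$. The following examples show three kinds of distortion.

**Example 1.1.** The proportional hazards transform (PHT) has $g(s)=s^a$ with $0<a\le1$. The conditional tail expectation (CTE) at level $t$ has $g(s)=\min\{s/(1-t),1\}$. Both distortions are concave.

**Example 1.2.** Loading the net premium by a ladder of values at risk gives
$$
L[F]=\mathbf E[X]+\sum_{l\ge1}4^{-l}Q(1-2^{-l}).
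$$
Here $g(s)=s+O(s^2)$, but $g$ has jumps that accumulate at $0$.

**Example 1.3.** For $0<\theta<1$, consider the Cantor probability measure generated by two contractions of ratio $2^{-1/\theta}$. Place an affine copy of it, with mass $2^{-ja}(1-2^{-a})$, on each interval $[2^{-j-1},2^{-j}]$, $j\ge0$. The resulting $g$ is a continuous singular staircase that agrees with $s^a$ at the points $2^{-j}$.

**Note 1.1.** NZ integrate $H\circ Q$ for a non-decreasing, left-continuous $H$. This is the quantile function of $H(X)$, so our upper bounds apply to the transformed losses. The lower bounds also apply when $H$ is a bijection of $[0,\infty)$. We therefore suppress $H$.

NZ offer two ways of handling the moderate quantiles. Their Theorem 3.1, based on the Vervaat process, needs only a continuous cdf but requires $g(s)=s$. Their Theorem 3.2 admits general distortions but requires a continuously differentiable quantile function. We ask to what extent both restrictions can be removed, for their estimator or for any other.

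The answer depends on how much $\nu$-mass can be caught by a comb. The width of its teeth is the sampling error, and their spacing is set by the second-order tail condition. For the staircases of Example 1.3, this leads to a critical dimension strictly below one. Some singular distortions therefore cost nothing, although we shall also meet absolutely continuous ones that destroy the usual rate. For Example 1.2, no rate at all can be guaranteed, even among infinitely differentiable quantile functions.

Section 2 specifies the model, reviews earlier work, and defines two estimators. Section 3 states the results, Section 4 applies them to examples, and Section 5 contains the proofs.

## 2. Specifying the model and constructing estimators

Fix $\gamma,\beta,M>0$. Let $\mathcal F$ be the set of loss cdfs such that
$$
|U(s)-s^{-\gamma}|\le Ms^{\beta-\gamma},\qquad 0<s<1. \tag{2.1}
$$
A cdf satisfying the second-order condition of NZ with parameter $-\beta$ and auxiliary function $A(t)=O(t^{-\beta})$ belongs, after a change of scale, to such a class. We assume throughout that
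$$
g(s)\asymp s^a\quad(0<s\le1),\qquad \kappa:=a-\gamma\in(0,1/2), \tag{2.2}
$$
where $\asymp$ means that the ratio stays between two positive constants. This range of $\kappa$ is the infinite-variance range considered by NZ. Put
$$
p_n=n^{-1/(1+2\beta)},\qquad \theta_*=\frac{2(\kappa+\beta)}{1+2\beta}\in(0,1),\qquad r_n=p_n^{\kappa+\beta}=n^{-\theta_*/2}.
$$
We call $r_n$ the usual rate, because it results from balancing bias and standard deviation in the approximation of NZ.

The observations $X_1,\dots,X_n$ are independent with cdf $F$. A sequence $\rho_n$ is a *lower rate* if, for some $c>0$ and all large $n$,
$$
\inf_{T_n}\sup_{F\in\mathcal F}\mathbf P_F\big(|T_n-L[F]|\ge c\rho_n\big)\ge \tfrac14 .
$$
The infimum runs over all estimators, which may use $\gamma$, $\beta$ and $M$. A lower rate is the *minimax rate* if some estimator has error $O_{\mathbf P}(\rho_n)$ uniformly over $\mathcal F$.

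Several lines of work are close to ours. Peng (2001) treated the heavy-tailed mean, and Necir and Meraghni (2010) treated $L$-functionals with regular weights. Hall and Welsh (1984), Drees (2001) and Novak (2014) gave lower bounds for the tail index and related tail parameters. El Methni and Stupfler (2017) allowed general distortions acting on a shrinking upper tail, where the moderate quantiles play no role. Krätschmer et al. (2015) developed a root-$n$ theory for coherent risk measures.

For distortions that are Hölder of order $\theta$, Prashanth et al. (2016) obtained the rate $n^{-\theta/2}$ when losses are bounded. Jie et al. (2018) gave a matching lower bound for a particular Hölder weight, and Prashanth and Bhat (2022) gave concentration bounds for unbounded losses. Our subcritical rate $n^{-\theta/2}$ arises by the same mechanism. The new issue here is the competition between roughness and tail extrapolation across all intermediate quantile levels.

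We turn to the estimators. Call $k=k_n$ *admissible* if $k\to\infty$ and $k\le np_n/2$ for all large $n$, and put $k_*=\lfloor np_n/2\rfloor$. With $U_n(s)=X_{n-\lfloor ns\rfloor:n}$, the estimator of NZ is
$$
\widehat L_n=\int_{[k/n,1)}U_n\,d\nu+X_{n-k:n}\int_{(0,k/n)}\Big(\frac{ns}{k}\Big)^{-\widehat\gamma}\nu(ds),
\qquad
\widehat\gamma=\frac1k\sum_{l=1}^k\log\frac{X_{n-l+1:n}}{X_{n-k:n}} .
$$
It combines the estimators of Hill (1975) and Weissman (1978). We set its second term to zero when that term is undefined or infinite.

Our second estimator applies a deconvolution kernel, in the sense of Stefanski and Carroll (1990), to the random ranks of the order statistics. Put
$$
J=\lfloor\log_2(1/p_n)\rfloor,\quad q=2^{-J-1},\quad \lambda=\frac{2}{\sqrt{\log J}},\quad x_n=(np_n)^{1/8},\quad \sigma(s)=\sqrt{\frac{s(1-s)}n}.
$$
Fix an even $C^\infty$ function $\eta$, supported in $[-1,1]$, with $\eta(0)=1$, and let
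$$
K(x)=\frac1{2\pi}\int\eta(\lambda y)\,e^{y^2/2}\cos(xy)\,dy .
$$
For large $n$, using $k=k_*$ in $\widehat L_n$, define
$$
\widetilde L_n=\widehat L_n+\int_{[q,1/4)}\int_{-x_n}^{x_n}K(x)\big\{U_n(s+x\sigma(s))-U_n(s)\big\}\,dx\,\nu(ds).
$$
Both estimators are scale equivariant, and neither uses $\gamma$ or $M$. Their tuning uses $\beta$.

## 3. Establishing the attainable rates

For $j\ge0$ put
$$
s_j=2^{-j},\quad I_j=[s_j/2,s_j),\quad h_j=s_j^{1+\beta},\quad m_j=s_j^{\beta-\gamma},\quad \delta_j=\sqrt{s_j/n}.
$$
On $I_j$, condition (2.1) allows $U$ to have jumps of order $m_j$ at mutual distances $h_j$. The sampling error in the position of such a jump is of order $\delta_j$. We have $\delta_j\le h_j$ exactly when $j\le J$.

For $0<\delta\le h_j$, define the *comb modulus*
$$
\Lambda_j(\delta)=\sup_\Gamma\sum_{t\in\Gamma}\nu\big(I_j\cap[t,t+\delta)\big),
$$
where $\Gamma$ runs over the subsets of $I_j$ whose points are at least $h_j$ apart. Put
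$$
w_{n,j}=m_j\Lambda_j(\delta_j),\qquad W_n=\sum_{j=0}^Jw_{n,j},\qquad \underline W_n=\Big(\sum_{j=1}^Jw_{n,j}^2\Big)^{1/2}.
$$
We shall see that $W_n\ge\underline W_n\ge cr_n$. Finally, let $v_n^2=\gamma^2\sum_{l=1}^nb_l^2$, where
$$
b_l=\frac1k\int_{(0,k/n)}s^{-\gamma}\log\frac{k}{ns}\,\nu(ds)\quad(l\le k),\qquad
b_l=\frac1l\int_{(0,l/n)}s^{-\gamma}\,\nu(ds)\quad(l>k).
$$

The first theorem needs no continuity of either $F$ or $g$. We realize the sample as $X_i=U(\xi_i)$, with independent uniform variables $\xi_i$.

**Theorem 3.1.** *Let $k$ be admissible. Then $v_n\asymp r_n(np_n/k)^{1/2-\kappa}$ and, uniformly over $\mathcal F$,*
$$
\widehat L_n-L[F]=v_nZ_n+O_{\mathbf P}(W_n),
$$
*where $Z_n$ does not depend on $F$ and $Z_n\to_d\mathcal N(0,1)$. In particular, the error is $O_{\mathbf P}(W_n)$ when $k=k_*$. On any subclass where $U$ is locally absolutely continuous and $|U'(s)|\le C_0s^{-\gamma-1}$ for a fixed $C_0$, the remainder is $O_{\mathbf P}(r_n)$.*

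The same combs limit every other estimator.

**Theorem 3.2.** *The sequence $\underline W_n$ is a lower rate. Consequently, if $g$ is Lipschitz on $[1/2,1]$, then $\widehat L_n$ with $k=k_*$ is minimax up to a factor $O(\sqrt{\log n})$.*

The bias condition $\sqrt k\,(k/n)^\beta\to0$ is equivalent to $k=o(np_n)$. We say that $g$ has *property (N)* if, for every admissible $k=o(np_n)$, the ratio $(\widehat L_n-L[F])/v_n$ converges in distribution to $\mathcal N(0,1)$ uniformly over $\mathcal F$.

**Corollary 3.1.** *Property (N) holds if $W_n=O(r_n)$. It fails if some lower rate, for instance $\underline W_n$, is not $O(r_n)$.*

The next theorem concerns one fixed, smooth distribution, as in the setting of NZ.

**Theorem 3.3.** *Let $\rho_n>0$ be such that, for infinitely many $j$,*
$$
\limsup_{n\to\infty}\ \rho_n^{-1}\sup_{t\in I_j}\nu\big(I_j\cap[t,t+n^{-1/2})\big)=\infty .
$$
*Then for every sequence of estimators $T_n$ there is $F\in\mathcal F$ with the following properties:*

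1. *$U$ is infinitely differentiable on $(0,1]$, and $U'<0$;*
2. *$U(s)=s^{-\gamma}(1+\varepsilon s^\beta+o(s^\beta))$ as $s\downarrow0$, for some $\varepsilon>0$;*
3. *$\limsup_n\mathbf P_F(|T_n-L[F]|>x\rho_n)\ge1/4$ for every $x>0$.*

To obtain exact rates, let $S$ be the support of $\nu$ in $(0,1)$. We call $\nu$ *$\theta$-regular* if
$$
\nu([t-y,t+y])\asymp t^a(y/t)^\theta\qquad\text{for }t\in S,\ 0<y\le t/2. \tag{3.1}
$$
This is Ahlfors regularity of dimension $\theta$, scaled to agree with (2.2). It holds in Example 1.3. Our main result is as follows.

**Theorem 3.4.** *Let $\nu$ be $\theta$-regular, with $0<\theta<1$. The minimax rate for $L[F]$ over $\mathcal F$ is*
$$
\rho_n=\begin{cases}
n^{-\theta_*/2}, & \theta>\theta_*,\\[4pt]
n^{-\theta/2}\,\dfrac{\log n}{(\log\log n)^{\theta/2}}, & \theta=\theta_*,\\[8pt]
n^{-\theta/2}, & \theta<\theta_* .
\end{cases}
$$
*Moreover:*

1. *Property (N) holds if and only if $\theta>\theta_*$.*
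2. *If $\theta\ne\theta_*$, the rate is attained by $\widehat L_n$ with $k=k_*$.*
3. *If $\theta=\theta_*$, the rate is attained by $\widetilde L_n$. It is not attained by $\widehat L_n$ with any admissible $k$, since for some $c>0$,*
$$
\liminf_{n\to\infty}\sup_{F\in\mathcal F}\mathbf P_F\big(\widehat L_n-L[F]\ge c\,r_n\log n\big)\ge\tfrac12 .
$$

All our lower bounds use only continuous cdfs. They pass to coupled risk measures in the following way.

**Corollary 3.2.** *Let $\rho_n$ be the minimax rate for $L_1$ over $\mathcal F$, and let $L_2$ have an estimator whose error is $o_{\mathbf P}(\rho_n)$ uniformly over $\mathcal F$. Suppose that $(L_1[F],L_2[F])$ stays in a compact rectangle on which $\mathcal H$ is continuously differentiable and $\partial\mathcal H/\partial x\ne0$. Then $\rho_n$ is the minimax rate for $\Pi[F]=\mathcal H(L_1[F],L_2[F])$.*

**Note 3.1.** We do not identify exact constants, adapt to an unknown $\beta$, or treat a zero second-order parameter. For general distortions, the factor $\sqrt{\log n}$ in Theorem 3.2 remains.

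## 4. Smooth and rough distortions: illustrative examples

### PHT and CTE

Suppose that $g$ is absolutely continuous with $g'(s)\le Cs^{a-1}$. This covers every concave $g$ satisfying (2.2), since then $g'(s)\le g(s)/s$. A comb in $I_j$ has $O(s_j/h_j)$ teeth, so $w_{n,j}\le Cs_j^{\kappa-1/2}n^{-1/2}$ and $W_n=O(r_n)$. Thus property (N) holds with no smoothness assumption on $F$.

For $g(s)=s^a$, put $D_n=\int_0^{k/n}s^{-\gamma}\nu(ds)$. Then
$$
\frac{kv_n^2}{D_n^2}\to\gamma^2\Big(\frac1{\kappa^2}+\frac1{1-2\kappa}\Big).
$$
When $a=1$, the limit is $\gamma^4/\{(1-\gamma)^2(2\gamma-1)\}$, which agrees with the CTE variance in NZ.

### An absolutely continuous obstruction

The bound $g'(s)\le Cs^{a-1}$ cannot be relaxed by any factor that tends to infinity as $s\downarrow0$. Let $\ell_j\to\infty$ arbitrarily slowly. For large $j$, split $I_j$ into equal cells of length between $h_j$ and $2h_j$. Take the mass that $as^{a-1}ds$ gives to a cell, and spread it uniformly over the initial segment of length $h_j/\ell_j$. Then $g(s)=s^a(1+O(s^\beta))$, and $g'(s)\le C\ell_js^{a-1}$ on $I_j$.

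At the sample size $n=\lfloor s_j\ell_j^2/h_j^2\rfloor$ we have $h_j/\ell_j\le\delta_j\le h_j$, so one comb catches all of $\nu(I_j)$. Hence
$$
\underline W_n\ge m_j\nu(I_j)\asymp s_j^{\kappa+\beta}\asymp\ell_j^{\theta_*}r_n .
$$
No estimator attains the usual rate, and property (N) fails.

### The ladder of values at risk

Take Example 1.2 with $\gamma\in(1/2,1)$. Every $I_j$ contains an atom, so Theorem 3.3 applies to every $\rho_n\to0$.

Fix an admissible $k=o(np_n)$, and apply the theorem to $T_n=\widehat L_n$ and $\rho_n=1/\log n$. The resulting $Q$ is smooth on $[0,1)$. It satisfies the second-order condition of NZ with $A(t)=-\beta\varepsilon t^{-\beta}$, so $\sqrt kA(n/k)\to0$. The atoms change the tail integrals in the hypotheses of NZ by a relative amount $O(k/n)$. Those hypotheses therefore hold just as they do for the net premium.

By Note 5.1 below, we may arrange that $|U'(s)|\le Cs^{-\gamma-1}$ at every atom $s$. Also $\int_{I_j}|U'(s)|\,ds\le Cs_j^{-\gamma}$. On the scale of $\widehat L_n-L[F]$, the Gaussian term in Theorem 3.2 of NZ thus has standard deviation at most
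$$
n^{-1/2}\int_{[k/n,1)}|U'(s)|\,s^{1/2}\,\nu(ds)\le Cn^{-1/2}(k/n)^{1/2-\gamma}\asymp v_n .
$$
The error of the extrapolated part is $O_{\mathbf P}(v_n)$ by the proof of our Theorem 3.1. Their theorem would therefore give $\widehat L_n-L[F]=O_{\mathbf P}(v_n)=O_{\mathbf P}(n^{\gamma-1})$. Yet the error is not even $O_{\mathbf P}(1/\log n)$.

Hence Theorem 3.2 of NZ does not hold as stated. Its proof uses the boundedness of $sU'(s)/U(s)$ near $0$, which the stated assumptions do not imply. Within our model, adding that bound restores asymptotic normality, by the last part of our Theorem 3.1.

### Staircases and relative risk measures

Take the middle-thirds staircase in Example 1.3, with $a=1$ and $\beta=1/2$. Then $\theta=\log2/\log3$ and $\theta_*=3/2-\gamma$. For $\gamma\in(1/2,1)$, property (N) holds exactly when
$$
\gamma>\frac32-\frac{\log2}{\log3}\approx0.869 .
$$
Heavier tails tolerate rougher distortions, because their larger extrapolation error dominates the effect of roughness.

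The threshold also occurs among regularly varying distortions. Divide the $j$th Cantor mass in Example 1.3 by $j+1$, and add the measure $as^{a-1}ds$. Then $g(s)\sim s^a$. The comb modulus is monotone and subadditive in $\nu$, so Theorems 3.1 and 3.2 give the same rates as before whenever $\theta\ne\theta_*$.

Finally, let $1/2<\gamma<a<1$. The mean is bounded away from $0$ and $\infty$ on $\mathcal F$, and it can be estimated at the rate $p_n^{1-\gamma+\beta}=o(r_n)$. By Corollary 3.2, all three rates of Theorem 3.4 hold for $L[F]/\mathbf E[X]$.

## 5. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $j$ or $F\in\mathcal F$. We first collect some facts used in several proofs.

Summing over the intervals $I_j$ and using (2.2) gives
$$
\int_{(0,t)}s^b\,\nu(ds)\le Ct^{a+b}\quad(b>-a),\qquad \int_{[t,1)}s^b\,\nu(ds)\le Ct^{a+b}\quad(b<-a). \tag{5.1}
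$$
By (2.2), $g(s_j)-g(s_{j+j_0})\ge cs_j^a$ for a fixed large $j_0$. Hence any $j_0$ consecutive indices include one with $\nu(I_j)\ge cs_j^a$. We call such an index *heavy*.

Cutting each tooth into $\lceil1/x\rceil$ pieces gives
$$
\Lambda_j(x\delta)\ge\tfrac x2\Lambda_j(\delta),\qquad 0<x\le1. \tag{5.2}
$$
Since $\Lambda_j(h_j)=\nu(I_j)$, a heavy $j\in(J-j_0,J]$ has $w_{n,j}\ge cr_n$. Thus $\underline W_n\ge cr_n$.

Let $\mu=-dU$, so that $U(s)=U(1-)+\mu((s,1))$. Let $I_j^*=(s_j/4,2s_j)$, and let $\mu_j$ be the restriction of $\mu$ to $I_j^*\cap(0,1)$. By (2.1), every interval $I$ of length at most $h_j$ satisfies
$$
\mu_j(I)\le C(m_j+s_j^{-\gamma-1}h_j)\le Cm_j. \tag{5.3}
$$

**Lemma 5.1.** *Let $0<\delta\le h_j$, and let $\tau:I_j\to\mathbf R$ have all its difference quotients in $[1/2,2]$. Then*
$$
\int_{I_j}\int\Big(1+\frac{|t-\tau(s)|}{\delta}\Big)^{-2}\mu_j(dt)\,\nu(ds)\le Cm_j\Lambda_j(\delta).
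$$

**Proof.** The integrand is at most $C\sum_{l\in\mathbf Z}(1+|l|)^{-2}\mathbf 1\{|t-\tau(s)-l\delta|\le\delta\}$, and $\tau+l\delta$ also satisfies the hypothesis. It is therefore enough to bound $\int\nu(B(t))\,\mu_j(dt)$, where
$$
B(t)=\{s\in I_j:|t-\tau(s)|\le\delta\}
$$
is an interval of length at most $4\delta$.

In each cell $[lh_j,(l+1)h_j)$, choose $t_l$ at which $\nu(B(t))$ is at least half its supremum over the cell. By (5.3), the integral is at most $Cm_j\sum_l\nu(B(t_l))$. If $|l-l'|\ge5$, then $B(t_l)$ and $B(t_{l'})$ are at least $h_j$ apart. Each nonempty $B(t_l)$ is covered by five consecutive half-open intervals of length $\delta$, starting at its left endpoint. Hence the sum is at most $25\Lambda_j(\delta)$. ∎

Put $\Xi_n(s)=\xi_{\lfloor ns\rfloor+1:n}$ and $N(t)=\#\{i:\xi_i<t\}$. Then $U_n=U\circ\Xi_n$, and $t>\Xi_n(s)$ if and only if $N(t)>ns$.

Let $\Omega_n$ be the event that $3/4\le\Xi_n(s)/s\le4/3$ for all $s\in[p_n/4,1)$. Since $np_n$ is a positive power of $n$, Bernstein's inequality and a union bound give $\mathbf P(\Omega_n)\to1$. On $\Omega_n$, for $j\le J$, $s\in I_j$ and $s'\in(0,1)$ with $|s'-s|\le s/10$, we have
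$$
U_n(s')-U(s)=\int\big(\mathbf 1\{N(t)>ns'\}-\mathbf 1\{t>s\}\big)\,\mu_j(dt). \tag{5.4}
$$
Bernstein's inequality also gives, for $s,t\in I_j^*\cap(0,1)$,
$$
\mathbf P\big(\mathbf 1\{N(t)>ns\}\ne\mathbf 1\{t>s\}\big)\le2\exp\{-c(t-s)^2/\delta_j^2\}. \tag{5.5}
$$

### Proof of Theorem 3.1

*Moderate quantiles.* Put $R_n=\int_{[q,1)}(U_n-U)\,d\nu$. By (5.4), (5.5) and Lemma 5.1,
$$
\mathbf E\Big[\mathbf 1_{\Omega_n}\int_{I_j}|U_n-U|\,d\nu\Big]\le Cw_{n,j},\qquad j\le J. \tag{5.6}
$$
Hence $R_n=O_{\mathbf P}(W_n)$.

Suppose that $\mu$, or a part of it, has a density bounded by $C_0t^{-\gamma-1}$. Integrating (5.5) directly bounds its contribution on $I_j$ by
$$
Cs_j^{-\gamma-1}\delta_j\nu(I_j)\le Cs_j^{\kappa-1/2}n^{-1/2}.
$$
Its total contribution to $R_n$ is then $O_{\mathbf P}(r_n)$.

*The Pareto case.* A superscript $0$ will refer to $U^0(s)=s^{-\gamma}$, with the same $\xi_i$. Put $\xi_{n+1:n}=1$. By Rényi's representation, the variables $e_l=l\log(\xi_{l+1:n}/\xi_{l:n})$ are independent standard exponentials. We have $\widehat\gamma^0=\gamma k^{-1}\sum_{l\le k}e_l$ and
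$$
Y(s):=\log\frac{s}{\Xi_n(s)}=\sum_{ns<l\le n}\frac{e_l-1}{l}+O\Big(\frac1{ns}\Big),\qquad s\ge k/n.
$$
For these $s$, we have $\mathbf EY(s)^4\le C(ns)^{-2}$. The beta moment formula gives $\mathbf E\,\Xi_n(s)^b\le C_bs^b$ for every fixed real $b$. The Cauchy–Schwarz inequality now yields
$$
\mathbf E\big|e^{\gamma Y(s)}-1-\gamma Y(s)\big|\le C/(ns).
$$

Let $D(y)=(k/n)^{-\gamma}\int_{(0,k/n)}(ns/k)^{-y}\,\nu(ds)$. By (5.1), the functions $D$, $D'$ and $D''$ are $O((k/n)^\kappa)$ uniformly for $|y-\gamma|\le\kappa/2$. Furthermore,
$$
\widehat L_n^0-L^0=\int_{[k/n,1)}s^{-\gamma}\big(e^{\gamma Y(s)}-1\big)\,\nu(ds)+e^{\gamma Y(k/n)}D(\widehat\gamma^0)-D(\gamma).
$$
Linearizing both terms and using (5.1), we obtain
$$
\widehat L_n^0-L^0=\gamma\sum_{l=1}^nb_l(e_l-1)+O_{\mathbf P}\big((k/n)^\kappa/k\big).
$$
Here $b_l\asymp(l/n)^\kappa/l$ for $l>k$, and $b_l=O((k/n)^\kappa/k)$ for $l\le k$. Since $\kappa<1/2$,
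$$
v_n\asymp(k/n)^\kappa k^{-1/2}=r_n(np_n/k)^{1/2-\kappa},\qquad \max_lb_l=O(v_n/\sqrt k).
$$
Lyapunov's theorem gives $Z_n:=(\widehat L_n^0-L^0)/v_n\to_d\mathcal N(0,1)$.

*Comparison.* By (2.1), (5.1) and the moment bound for $\Xi_n$,
$$
\int_{(0,q)}|U-U^0|\,d\nu+\mathbf E\int_{[k/n,q)}|U_n-U_n^0|\,d\nu\le Cq^{\kappa+\beta}\le Cr_n .
$$
The event $\xi_{k+1:n}\le2k/n$ has probability tending to one. On it, the logarithms of the top $k+1$ observations differ from their Pareto counterparts by $O((k/n)^\beta)$. The same is therefore true of $\widehat\gamma$. The bounds on $D$ and $D'$ show that the two extrapolated parts differ by $O_{\mathbf P}((k/n)^{\kappa+\beta})$. Finally, $R_n^0=O_{\mathbf P}(r_n)$ by the first step. Thus, uniformly over $\mathcal F$,
$$
\widehat L_n-L[F]=v_nZ_n+R_n+O_{\mathbf P}(r_n). \tag{5.7}
$$
The bounds on $R_n$ complete the proof. ∎

### A family of alternatives

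All lower bounds use one construction. Fix a $C^\infty$ function $0\le\chi\le1$ with compact support in $(1/4,2)$ and with $\chi=1$ on $[1/3,3/2]$. Put $A_0=\int(\chi')^2$. Let $\varepsilon>0$ be a sufficiently small constant, depending only on $\gamma,\beta,M$ and $\chi$. In bounds of the form $C\varepsilon$, the constant $C$ does not depend on $\varepsilon$.

Let $\mathcal J$ be a set of positive integers at least $3$ apart. The intervals $I_j^*$, $j\in\mathcal J$, are then disjoint subsets of $(0,1)$. For $u=(u_j)$ with $|u_j|\le\varepsilon h_j$, define
$$
\Theta_u(t)=t+\sum_{j\in\mathcal J}u_j\chi(t/s_j).
$$
This is a smooth cdf on $(0,1)$ with density in $[1/2,3/2]$. It maps each of these $I_j^*$ onto itself and is the identity elsewhere.

Let $V$ be positive, strictly decreasing and right-continuous, with $|V(t)-t^{-\gamma}|\le C\varepsilon t^{\beta-\gamma}$. Let $F_u$ be the cdf of $V(\zeta)$, where $\zeta$ has cdf $\Theta_u$. Then $F_u$ is continuous, and its upper quantile function is $U_u=V\circ\Theta_u^{-1}$. On $I_j^*$ we have $|\Theta_u^{-1}(s)-s|\le|u_j|$. Hence $|U_u(s)-s^{-\gamma}|\le C\varepsilon s^{\beta-\gamma}$, and $F_u\in\mathcal F$.

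With $\mu_V=-dV$, Fubini's theorem gives
$$
L[F_u]=L[F_0]+\sum_{j\in\mathcal J}\Delta_j(u_j),\qquad
\Delta_j(x)=\int_{I_j^*}\big\{g(t+x\chi(t/s_j))-g(t)\big\}\,\mu_V(dt). \tag{5.8}
$$
The integrand is non-decreasing in $x$.

The function $V$ will not depend on $u$, so we may let the estimator observe $\zeta_1,\dots,\zeta_n$. Suppose that $u'$ is obtained from $u$ by setting the coordinates in a set $\mathcal K$ to zero. The chi-square divergence of $\Theta_u$ from $\Theta_{u'}$ is $A_0\sum_{\mathcal K}u_j^2/s_j$. The total variation distance between the laws of the two samples is therefore at most
$$
\tfrac12\Big(\exp\Big\{A_0\sum_{j\in\mathcal K}u_j^2/\delta_j^2\Big\}-1\Big)^{1/2}. \tag{5.9}
$$
Suppose that this is at most $1/2$. Then, for any estimator, the two probabilities of an error of at least $|L[F_u]-L[F_{u'}]|/2$ sum to at least $1/2$. This is Le Cam's two-point bound.

Except in the proof of Theorem 3.3, we use the following $V$. Given $h_j$-separated sets $\Gamma_j\subset I_j$, put
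$$
V(t)=t^{-\gamma}+\varepsilon\sum_{j\in\mathcal J}m_j\sum_{\tau\in\Gamma_j}\Big(1-\frac{8(\tau-t)}{h_j}\Big)_+\mathbf 1\{t<\tau\}. \tag{5.10}
$$
The summands have disjoint supports and slopes $8\varepsilon s_j^{-\gamma-1}$, so $V$ has the required properties. The measure $\mu_V$ consists of atoms of mass $\varepsilon m_j$ at the points of $\Gamma_j$, and of a part with density at most $\gamma t^{-\gamma-1}$. Keeping only the atoms in (5.8), we get
$$
\Delta_j(y)-\Delta_j(x)\ge\varepsilon m_j\sum_{\tau\in\Gamma_j}\nu([\tau+x,\tau+y)),\qquad x<y. \tag{5.11}
$$

### Proof of Theorem 3.2

Among the indices $1\le j\le J$ with $w_{n,j}>0$, choose a residue class $\mathcal J$ modulo $3$ such that $\sum_{\mathcal J}w_{n,j}^2\ge\underline W_n^2/3$. Put $u_j=\varepsilon\delta_jw_{n,j}/\underline W_n$, and let $\Gamma_j$ attain at least half of $\Lambda_j(u_j)$. By (5.11) and (5.2),
$$
L[F_u]-L[F_0]\ge\frac{\varepsilon^2}{4\underline W_n}\sum_{j\in\mathcal J}w_{n,j}^2\ge\frac{\varepsilon^2}{12}\,\underline W_n .
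$$
Since $\sum u_j^2/\delta_j^2\le\varepsilon^2$, bound (5.9) proves the first assertion.

If $g$ is Lipschitz on $[1/2,1]$, then $w_{n,0}=O(n^{-1/2})=O(\underline W_n)$. The Cauchy–Schwarz inequality then gives $W_n\le C\sqrt J\,\underline W_n$. ∎

### Proof of Corollary 3.1

If $k=o(np_n)$, then $v_n/r_n\to\infty$, so the first assertion follows from Theorem 3.1. For the second, let $\rho_n$ be a lower rate with $\rho_n/r_n\to\infty$ along a subsequence. Choose $k$ so that $np_n/k\to\infty$ slowly enough to make $v_n=o(\rho_n)$ along that subsequence. Property (N) would contradict the lower bound. ∎

### Proof of Theorem 3.3

We use the randomization argument for individual lower bounds; see, for example, Antos et al. (2000).

Choose indices $1\le j_1<j_2<\cdots$, at least $3$ apart, for which the hypothesis holds. Put $a_i=\varepsilon m_{j_i}/i$. An interval of length $n^{-1/2}$ can be covered by intervals of length $\varepsilon(s_{j_i}/n)^{1/2}$, and their number does not depend on $n$. We can therefore choose $n_1<n_2<\cdots$ and $t_i\in I_{j_i}$ such that, with $y_i=\varepsilon(s_{j_i}/n_i)^{1/2}$,
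$$
4y_i\le\varepsilon h_{j_i}/i,\qquad a_i\,\nu([t_i,t_i+y_i))\ge2i\rho_{n_i}.
$$

Let $\psi_i$ be a $C^\infty$ function that vanishes outside $[t_i-h_{j_i}/8,\,t_i-y_i]$. Let it rise from $0$ to $1$ on $[t_i-h_{j_i}/8,\,t_i-2y_i]$ with slope at most $32/h_{j_i}$. Let it then fall to $0$ on the *steep interval* $[t_i-2y_i,\,t_i-y_i]$. Take
$$
V(t)=t^{-\gamma}(1+\varepsilon t^\beta)+\sum_ia_i\psi_i(t).
$$
This function is smooth, and $V'<0$ for small $\varepsilon$.

For $\alpha\in\{0,1\}^{\mathbf N}$, put $u_{j_i}=4y_i\alpha_i$. The function $U_u$ differs from $s^{-\gamma}(1+\varepsilon s^\beta)$ by $O(m_{j_i}/i)$ on $I_{j_i}^*$, and agrees with it elsewhere. Thus properties 1 and 2 hold for every $\alpha$.

The $i$th steep interval has $\mu_V$-mass at least $a_i$. By (5.8), changing $\alpha_i$ from $0$ to $1$ increases $L$ by at least $a_i\nu([t_i,t_i+y_i))\ge2i\rho_{n_i}$. At sample size $n_i$, the exponent in (5.9) is $16A_0\varepsilon^2$. Put
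$$
\pi_i(\alpha)=\mathbf P_{F_u}\big(|T_{n_i}-L[F_u]|\ge i\rho_{n_i}\big).
$$
If the $\alpha_i$ are independent fair bits, the two-point bound gives $\mathbf E\pi_i(\alpha)\ge1/4$. The reverse Fatou lemma gives $\mathbf E\limsup_i\pi_i(\alpha)\ge1/4$. Some $\alpha$ therefore satisfies property 3. ∎

**Note 5.1.** In Example 1.2, with $\rho_n\to0$, we may take $t_i$ to be the atom in $I_{j_i}$. Then $\Theta_u^{-1}(t_i)$ is $t_i$ or $t_i-4y_i$, and so lies outside the steep intervals. The preimages of the other atoms also lie outside them. Off the steep intervals we have $|V'(t)|\le Ct^{-\gamma-1}$. Hence $|U_u'(s)|\le Cs^{-\gamma-1}$ at every atom $s$.

### Proof of Theorem 3.4

#### Geometry and the noncritical cases

Conditions (2.2) and (3.1) have three consequences.

* **(i)** Every interval $I\subset I_j^*$ has $\nu(I)\le Cs_j^a(|I|/s_j)^\theta$.
* **(ii)** The set $S\cap I_j^*$ can be covered by $Cs_j^{-\beta\theta}$ intervals of length $h_j$.
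* **(iii)** If $j$ is heavy, then $S\cap I_j$ contains an $h_j$-separated set of at least $cs_j^{-\beta\theta}$ points.

For (i), apply (3.1) at a point of $S\cap I$, or apply (2.2) when $|I|>s_j/8$. For (ii), take a maximal $h_j$-separated subset of $S\cap I_j^*$. The intervals of radius $h_j/8$ around its points are disjoint. Each has mass at least $cs_j^{a+\beta\theta}$, and their total mass is at most $Cs_j^a$. For (iii), the $h_j$-neighbourhoods of a maximal separated set cover $S\cap I_j$, and (i) bounds the mass of each within $I_j$.

By (i) and (ii), for $j\le J$ and $0<x\le1$,
$$
m_j\Lambda_j(x\delta_j)\le Cm_js_j^{a-\beta\theta}\Big(\frac{x\delta_j}{s_j}\Big)^\theta
=Cx^\theta n^{-\theta/2}s_j^{(\beta+1/2)(\theta_*-\theta)}. \tag{5.12}
$$
If $\theta>\theta_*$, summation gives $W_n=O(r_n)$, and we already know that $\underline W_n\ge cr_n$.

If $\theta<\theta_*$, summation gives $W_n=O(n^{-\theta/2})$. Since $\nu$ has no atoms, $S$ meets the interior of some fixed $I_j$ with $j\ge1$. A single tooth there gives $\underline W_n\ge cn^{-\theta/2}$.

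Theorems 3.1 and 3.2 settle both cases. Once the critical rate is established, assertion 1 follows from Corollary 3.1.

From now on $\theta=\theta_*$, so the right-hand side of (5.12) is $Cx^\theta r_n$. Recall that $J\asymp\log n$.

We use a theorem of Witsenhausen (1975). For independent identically distributed pairs, the maximal correlation between the vector of first coordinates and the vector of second coordinates equals that of a single pair. Applied to $(\mathbf 1\{\xi_i<t\},\mathbf 1\{\xi_i<t'\})$ with $t\le t'$, it gives
$$
\big|\mathbf{Cov}\big(f(N(t)),\tilde f(N(t'))\big)\big|\le\sqrt{t/t'}\,\sqrt{\mathbf{Var}f(N(t))\ \mathbf{Var}\tilde f(N(t'))} \tag{5.13}
$$
for all functions $f$ and $\tilde f$.

#### The critical upper bound

We have $\int K=1$ and $e^{1/\lambda^2}=J^{1/4}$. Repeated integration by parts gives, for every fixed $m$,
$$
|K(x)|\le C_m\lambda^{-m-1}e^{1/(2\lambda^2)}(1+|x|)^{-m}\le C_m'J^{1/4}(1+|x|)^{-m}. \tag{5.14}
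$$
In particular, $\int_{-x_n}^{x_n}K=1+O(1/n)$.

Put $\tau_x(s)=s+x\sigma(s)$. For $|x|\le x_n$ and $q\le s<1/4$, both $\tau_x(s)/s$ and $\tau_x'(s)$ equal $1+O(x_n^{-3})$. For $2\le j\le J$, define
$$
G_j(x)=\int_{I_j}\int\big(\mathbf 1\{N(t)>n\tau_x(s)\}-\mathbf 1\{t>s\}\big)\,\mu_j(dt)\,\nu(ds).
$$
By (5.6), the intervals $I_0$ and $I_1$ contribute $O_{\mathbf P}(r_n)$ to $R_n$, and the others together contribute $O_{\mathbf P}(Jr_n)$. Equations (5.4) and (5.7) therefore give
$$
\widetilde L_n-L[F]=G+O_{\mathbf P}(r_n),\qquad G=\int_{-x_n}^{x_n}K(x)\sum_{j=2}^JG_j(x)\,dx .
$$

We first bound the variance of $G$. By (5.5), the indicator $\mathbf 1\{N(t)>n\tau_x(s)\}$ has standard deviation at most $C\exp\{-c(t-\tau_x(s))^2/\delta_j^2\}$. Inequality (5.13) and Lemma 5.1 give
$$
|\mathbf{Cov}(G_i(x),G_j(x))|\le C2^{-|i-j|/2}r_n^2 .
$$
Thus $\sum_jG_j(x)$ has variance at most $CJr_n^2$, uniformly in $x$. By Minkowski's inequality and (5.14), the standard deviation of $G$ is at most $CJ^{3/4}r_n$.

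We next bound the mean of $G$. For $s\in I_j$ and $t\in I_j^*$, put $z=(t-s)/\sigma(s)$ and
$$
b(s,t)=\int_{-x_n}^{x_n}K(x)\big\{\mathbf P(N(t)>n\tau_x(s))-\mathbf 1\{z>0\}\big\}\,dx .
$$
We claim that
$$
|b(s,t)|\le C(1+|z|/\lambda)^{-2}+CJ^{-1}(1+|z|)^{-2}. \tag{5.15}
$$

If $|z|>2x_n$, then $t-\tau_x(s)$ has the sign of $z$ and modulus at least $|z|\sigma(s)/2$. By (5.5) and (5.14), $|b(s,t)|\le CJ^{1/4}e^{-cz^2}$. This implies (5.15), since $x_n$ is a positive power of $n$.

If $|z|\le2x_n$, then $\sigma(s)/\sigma(t)=1+O(x_n^{-3})$. With $\Phi$ the standard normal cdf, the Berry–Esseen theorem gives
$$
\mathbf P(N(t)>n\tau_x(s))=\Phi\big((z-x)\sigma(s)/\sigma(t)\big)+O(x_n^{-4})=\Phi(z-x)+O(x_n^{-3}).
$$
Let $\varphi$ be the inverse Fourier transform of $\eta$, a Schwartz function with integral one. The convolution of $K$ with the standard normal density is $\lambda^{-1}\varphi(\cdot/\lambda)$. Together with (5.14), this yields
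$$
b(s,t)=\int_{-\infty}^{z/\lambda}\varphi(y)\,dy-\mathbf 1\{z>0\}+O(J^{1/4}x_n^{-3}).
$$
Since $J^{5/4}=O(x_n)$, bound (5.15) follows again.

Now $\sigma(s)\asymp\delta_j$ on $I_j$. Apply Lemma 5.1 to (5.15), with $\delta=\lambda\delta_j$ and with $\delta=\delta_j$, and use (5.12). This gives $|\mathbf EG|\le CJ(\lambda^\theta+J^{-1})r_n$. Consequently, uniformly over $\mathcal F$,
$$
\widetilde L_n-L[F]=O_{\mathbf P}\big(r_nJ(\log J)^{-\theta/2}\big).
$$

#### The critical lower bound

We use priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). Here the dyadic quantile levels play the role of the coordinates.

Let $\mathcal J$ consist of at least $cJ$ heavy indices in $[J/4,J/2]$, at least $3$ apart. For these indices,
$$
h_j/\delta_j=(s_j/p_n)^{\beta+1/2}\ge n^{1/4}.
$$
Take $\Gamma_j$ from (iii) and $V$ from (5.10). Let $d$ be the smallest power of two with $d\ge2\log_2J$, and put $\varrho=\{d/(4eA_0)\}^{1/2}$. Then $\varrho\delta_j\le\varepsilon h_j$.

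The functions $f_j(x)=\Delta_j(x\delta_j)/r_n$ on $[-\varrho,\varrho]$ satisfy
$$
f_j(x)-f_j(-x)\ge cx^\theta\quad(x>0),\qquad |f_j(x)-f_j(y)|\le C|x-y|^\theta. \tag{5.16}
$$
The first inequality follows from (5.11), (3.1) and (iii). For the second, (i) bounds the difference of the integrands in (5.8) by $Cs_j^a(|x-y|\delta_j/s_j)^\theta$. This difference vanishes unless $t$ is within $h_j$ of $S\cap I_j^*$. By (ii) and (5.3), the set of such $t\in I_j^*$ has $\mu_V$-mass at most $Cm_js_j^{-\beta\theta}$.

By Lemma 5.2 below, there are probability measures $\pi_j^0$ and $\pi_j^1$ on $[-\varrho,\varrho]$ with equal moments up to order $d$ and with
$$
\int f_j\,d(\pi_j^1-\pi_j^0)\ge c(\varrho/d)^\theta\ge c(\log J)^{-\theta/2}.
$$
Under prior $\iota\in\{0,1\}$, let the ratios $u_j/\delta_j$ be independent with laws $\pi_j^\iota$. By (5.8), the two prior means of $L[F_u]$ differ by some
$$
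\Delta\ge cr_nJ(\log J)^{-\theta/2}.
$$
By (5.16), both prior variances are at most $CJr_n^2\varrho^{2\theta}=o(\Delta^2)$.

To compare the two mixtures of sample laws, we change one prior factor at a time. Fix all coordinates except $u_j=x\delta_j$. The likelihood ratio with respect to $x=0$ is
$$
\prod_{i=1}^n\big(1+x\omega(\zeta_i)\big)=\sum_{l=0}^nx^lE_l,\qquad \omega(t)=\frac{\delta_j}{s_j}\chi'(t/s_j),
$$
where $E_l$ is the $l$th elementary symmetric polynomial in the $\omega(\zeta_i)$. Under $x=0$, the density of $\zeta_i$ equals one on $I_j^*$. Hence $\mathbf E\omega(\zeta_i)=0$ and $\mathbf E\omega(\zeta_i)^2=A_0/n$. The $E_l$ are therefore orthogonal, with $\mathbf EE_l^2\le A_0^l/l!$.

Integration against $\pi_j^1-\pi_j^0$ removes the terms with $l\le d$. The squared $L^2$ norm of what remains is at most
$$
4\sum_{l>d}\frac{(A_0\varrho^2)^l}{l!}\le4\sum_{l>d}4^{-l}\le2\cdot4^{-d}.
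$$
Changing one factor thus costs at most $2^{-d}\le J^{-2}$ in total variation, whatever the other coordinates are. The two mixtures are within $1/J$ of each other.

Given an estimator $T_n$, test between the mixtures by choosing the prior mean nearer to $T_n$. The two error probabilities sum to at least $1-1/J$. By Chebyshev's inequality, $L[F_u]$ is within $\Delta/4$ of its prior mean with probability tending to one. Hence
$$
\sup_{F\in\mathcal F}\mathbf P_F\big(|T_n-L[F]|\ge\Delta/4\big)\ge\tfrac12-o(1),
$$
uniformly in $T_n$. This is the required lower bound.

#### The uncorrected estimator at the critical dimension

Keep the same $\mathcal J$. Thin each set from (iii) so that its points are at least $3h_j$ apart and at least $h_j$ from the left endpoint of $I_j$. At least $cs_j^{-\beta\theta}$ points remain.

For each remaining point $t$, split $[t-h_j,t]$ into $m$ equal closed parts. By (3.1), the $(h_j/m)$-neighbourhood of a part that meets $S$ has mass at least $cm^{-\theta}s_j^{a+\beta\theta}$. These neighbourhoods have bounded overlap, so by (i) at most $Cm^\theta$ parts meet $S$. For a fixed large $m$, some part misses $S$. Replace $t$ by the first point $\tau$ of $S$ to the right of that part.

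We obtain $h_j$-separated sets $\Gamma_j\subset S\cap I_j$ with at least $cs_j^{-\beta\theta}$ points, such that
$$
\nu((\tau-h_j/m,\tau))=0,\qquad\tau\in\Gamma_j .
$$
Let $U=V$ be given by (5.10). The absolutely continuous part of $\mu_V$ contributes $O_{\mathbf P}(r_n)$ to $R_n$.

There are $O(\sqrt n)$ points $\tau$ in all, and $h_j/\delta_j\ge n^{1/4}$. By (5.5), with probability tending to one, $N(\tau)/n>\tau-h_j/m$ for every $\tau$. On that event the atoms contribute
$$
\varepsilon\sum_{j\in\mathcal J}m_j\sum_{\tau\in\Gamma_j}\big\{g(N(\tau)/n)-g(\tau)\big\}
$$
to $R_n$, and every summand is non-negative. When $N(\tau)>n(\tau+\delta_j)$, the expression in braces is at least
$$
\nu([\tau-\delta_j,\tau+\delta_j])\ge cs_j^a(\delta_j/s_j)^\theta .
$$

Let $Y_j$ be the proportion of $\tau\in\Gamma_j$ with $N(\tau)>n(\tau+\delta_j)$. The contribution of the atoms is then at least $cr_n\sum_jY_j$. The Berry–Esseen theorem gives $\mathbf EY_j\ge c$, and (5.13) gives $\mathbf{Var}\sum_jY_j\le CJ$. Hence $R_n\ge cJr_n$ with probability tending to one. Since $\mathbf P(Z_n\ge0)\to1/2$, equation (5.7) proves the last assertion of the theorem. ∎

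**Lemma 5.2.** *Let $0<\theta<1$, let $f$ satisfy (5.16) on $[-\varrho,\varrho]$, and let $d$ be a power of two. Then there are probability measures $\pi^0,\pi^1$ on $[-\varrho,\varrho]$ with equal moments up to order $d$ such that*
$$
\int f\,d(\pi^1-\pi^0)\ge c'(\varrho/d)^\theta .
$$
*Here $c'>0$ depends only on $\theta$ and the constants in (5.16).*

**Proof.** Replacing $f(x)$ by $\varrho^{-\theta}f(\varrho x)$, we may assume that $\varrho=1$. Let $P_l$ be the best uniform approximation to $f$ by a polynomial of degree at most $l$, and let $\mathcal E_l$ be its error.

We use two classical results (DeVore and Lorentz, 1993). Jackson's theorem gives $\mathcal E_l\le C(1+l)^{-\theta}$. Bernstein's inequality gives $|P'|\le2l\|P\|_\infty$ on $[-1/2,1/2]$ for every polynomial $P$ of degree at most $l$, the norm being taken on $[-1,1]$.

Apply the latter to $P_1-P_0,\ P_2-P_1,\ P_4-P_2,\dots$ and sum. This gives $|P_d'|\le Cd^{1-\theta}$ on $[-1/2,1/2]$. For $0<y\le1/2$, it follows that
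$$
c(y/d)^\theta\le f(y/d)-f(-y/d)\le2\mathcal E_d+Cy\,d^{-\theta}.
$$
Since $\theta<1$, a fixed small $y$ gives $\mathcal E_d\ge c'd^{-\theta}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation one that annihilates the polynomials of degree at most $d$ and integrates $f$ to $\mathcal E_d$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\pi^1$ and $\pi^0$. ∎

### Proof of Corollary 3.2

Project the estimators of $L_1$ and $L_2$ onto the sides of the rectangle. The upper bound follows because $\mathcal H$ is Lipschitz there.

For the lower bound, let $T_n$ estimate $\Pi$, and let $\widehat L_2$ be the projected estimator of $L_2$. Let $T_n'$ minimize $|\mathcal H(x,\widehat L_2)-T_n|$ over $x$ in the first side of the rectangle. Since $|\partial\mathcal H/\partial x|\ge c$ on the rectangle,
$$
c|T_n'-L_1|\le2|T_n-\mathcal H(L_1,\widehat L_2)|\le2|T_n-\Pi|+C|\widehat L_2-L_2| .
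$$
The last term is $o_{\mathbf P}(\rho_n)$ uniformly. Hence the lower bound for $L_1$ passes to $\Pi$, with a smaller constant $c$ and a loss of $o(1)$ in probability.

This loss slightly narrows the corollary for an arbitrary $L_1$: the probability $1/4$ in the definition of a lower rate for $\Pi$ must be read as $1/4-o(1)$. For the rates of Theorem 3.4, the value $1/4$ itself is retained. Indeed, with $\varepsilon$ small, the lower bounds proved above hold with probability at least $1/3$ for all large $n$. ∎

## References

Antos, A., Györfi, L., Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference* 83, 91–100.

Cai, T.T., Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

DeVore, R.A., Lorentz, G.G. (1993). *Constructive Approximation.* Springer, Berlin.

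Drees, H. (2001). Minimax risk bounds in extreme value theory. *Annals of Statistics* 29, 266–294.

El Methni, J., Stupfler, G. (2017). Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. *Statistica Sinica* 27, 907–930.

Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12, 1079–1084.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3, 1163–1174.

Jie, C., Prashanth, L.A., Fu, M., Marcus, S., Szepesvári, C. (2018). Stochastic optimization in a cumulative prospect theory framework. *IEEE Transactions on Automatic Control* 63, 2867–2882.

Krätschmer, V., Schied, A., Zähle, H. (2015). Quasi-Hadamard differentiability of general risk functionals and its application. *Statistics & Risk Modeling* 32, 25–47.

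Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Necir, A., Meraghni, D. (2010). Estimating $L$-functionals for heavy-tailed distributions and application. *Journal of Probability and Statistics* 2010, ID 707146.

Necir, A., Zitikis, R. (2011). Coupled risk measures and their empirical estimation when losses follow heavy-tailed distributions. arXiv:1105.6031.

Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20, 979–989.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statistics and Probability Letters* 52, 255–264.

Prashanth, L.A., Bhat, S.P. (2022). A Wasserstein distance approach for concentration of empirical risk estimates. *Journal of Machine Learning Research* 23. arXiv:1902.10709.

Prashanth, L.A., Jie, C., Fu, M., Marcus, S., Szepesvári, C. (2016). Cumulative prospect theory meets reinforcement learning: prediction and control. *Proceedings of the 33rd International Conference on Machine Learning.* arXiv:1506.02632.

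Stefanski, L.A., Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association* 73, 812–815.

Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28, 100–113.
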